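# A short proof of the worst-case complexity of smoothing quadratic regularization for non-Lipschitzian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Bian and Chen's theorem that their smoothing quadratic regularization (SQR) algorithm finds an $\epsilon$ scaled stationary point of a level bounded function $H(x)+\sum_i\varphi(|x_i|^p)$, $0<p\le1$, in $O(\epsilon^{-2})$ iterations. We keep their algorithm and their assumptions on the smooth term $H$ and the penalty $\varphi$. The main observation is that the quadratic model of the smoothed penalty is an upper bound on the whole space, so no generalized Hessian, step length estimate, or partition of the coordinates is needed. With initial smoothing parameter one, as in the original theorem, we recover the published bound on successful iterations exactly. The published constant for all iterations is false in general: we give a counterexample and prove a corrected constant. The same argument gives the $O(\epsilon^{-3})$ bound of the modified algorithm for $\epsilon$ Clarke stationary points when $p=1$.

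## 1. Introduction

Penalties that promote sparsity are often neither convex nor Lipschitz continuous, which complicates the analysis of first order methods. We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\sum_{i=1}^n\varphi(|x_i|^p),\qquad 0<p\le1,\tag{1.1}$$

under the hypotheses of Bian and Chen [2]. The function $H:\mathbb R^n\to[0,\infty)$ has an $L$-Lipschitz gradient, the level sets of $f$ are bounded, and the continuous function $\varphi:[0,\infty)\to[0,\infty)$ satisfies the following assumption, where $\partial$ is the Clarke generalized gradient [7].

**(A$_\varphi$)** The derivative $\varphi'$ exists and is locally Lipschitz on $(0,\infty)$. For some $\alpha>0$, all $t>0$, and all $\xi\in\partial\varphi'(t)$, we have $0\le\varphi'(t)\le\alpha$, $|\xi|\le\alpha$, and $|\xi|t\le\alpha$.

In particular, $\varphi''\le\alpha/u$ almost everywhere on $[u,\infty)$. Hence

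$$0\le\varphi'(u)\le\alpha,\qquad \varphi'(v)-\varphi'(u)\le\alpha\Big(\frac vu-1\Big)\qquad(0<u\le v).\tag{1.2}$$

These are the only bounds from (A$_\varphi$) that we use for the main theorem.

Bian and Chen [2, Theorem 3.9] show that their SQR algorithm reaches an $\epsilon$ scaled stationary point of (1.1) in $O(\epsilon^{-2})$ iterations, and in [3] they treat linear constraints. Bian, Chen, and Ye [4] obtain the same order for an interior point method under box constraints. Liu, Ma, Dai, and Zhang [11] prove an $O(\epsilon^{p-4})$ bound for a smoothing method over a polyhedron, with a stronger stationarity condition. Like [2], they estimate a generalized Hessian and restrict the step to a region where the model is an upper bound. Chen, Toint, and Wang [6] analyze high order models, Aravkin, Baraldi, and Orban [1] analyze proximal quadratic regularization, and Wang and Chen [12] analyze smoothing on manifolds. These results concern other algorithms. For the theorem of [2] itself, the original proof is the only one we know.

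In this paper, we replace that proof by one based on two observations.

1. The derivative of the smoothed penalty is a nonincreasing weight times a function of slope at most $2\alpha$. This makes the quadratic model a *global* upper bound. The generalized Hessian estimate, the local Taylor estimate, and the bound on the step [2, Propositions 2.3 and 3.1, and (3.15)] all become unnecessary.
2. The safeguard that shortens long steps is inactive whenever the smoothing parameter is reduced. This follows from one identity, and it replaces the analysis over four index sets in [2, Lemma 3.7].

A single count then gives both convergence and complexity, without a separate proof that the smoothing parameter tends to zero [2, Lemma 3.8].

The first observation adapts the classical majorization argument behind reweighted least squares and half-quadratic regularization; see Huber [9], Geman and Reynolds [8], and Hunter and Li [10, Proposition 3.1]. That argument applies to an even function $h$ with $h'(s)/s$ nonincreasing for $s>0$. It covers concave $\varphi$, but not every $\varphi$ allowed by (A$_\varphi$), for example not $\varphi(t)=t-\ln(1+t)$ with $p=1$. We cover the general case by replacing $s^2$ in that argument with a function adapted to $\varphi$. The comparison of smoothed and exact residuals and the telescoping of function values follow [2]. The count of unsuccessful iterations is the standard one of Cartis, Gould, and Toint [5]. All of these steps are proved below.

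Our conclusion differs from [2, Theorem 3.9] in one constant. The count of unsuccessful iterations in [2] overlooks that the regularization weight can decrease, and the resulting bound on all iterations can fail. We correct it by a factor that depends only on two parameters of the algorithm. The published constant is recovered when the weight never decreases.

The paper is arranged as follows. Section 2 proves the global upper bound. Section 3 recalls the algorithm and proves the main theorem. Section 4 applies the same proof to Clarke stationarity for $p=1$, and section 5 gives the counterexample. The main theorem does not depend on sections 4 and 5.

## 2. Smoothing approximation

For $s\in\mathbb R$ and $\mu>0$, define as in [2]

$$\theta(s,\mu)=\begin{cases}|s|&\text{if }|s|>\mu,\\[2pt] \dfrac{s^2}{2\mu}+\dfrac\mu2&\text{if }|s|\le\mu,\end{cases}\qquad h(s,\mu)=\varphi(\theta(s,\mu)^p),\qquad \tilde f(x,\mu)=H(x)+\sum_{i=1}^nh(x_i,\mu),$$

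and

$$m(s,\mu)=\max\{|s|/2,\mu\},\qquad \kappa(s,\mu)=8\alpha p\,m(s,\mu)^{p-2}.$$

We omit $\mu$ when it is fixed, and we put $w(s)=\max\{|s|,\mu\}$. The formula for $\theta$ gives

$$\theta'(s)=s/w(s),\qquad \max\{|s|,w(s)/2\}\le\theta(s)\le w(s).\tag{2.1}$$

It also shows that $\theta$ is nondecreasing in $|s|$ and in $\mu$, and that $\theta(s)/s$ is nonincreasing for $s>0$. In particular, $\tilde f(x,\mu)\ge f(x)\ge0$, and $\tilde f$ is nondecreasing in $\mu$.

The next inequality is proved in [2] only for $|t-s|\le m(s)$.

**Lemma 2.1.** *For every $\mu>0$ and all $s,t\in\mathbb R$,*

$$h(t)\le h(s)+h'(s)(t-s)+\tfrac12\kappa(s)(t-s)^2.$$

*Proof.* Write $h'=c\,\omega$, where

$$c(s)=\frac{p\,\theta(s)^{p-1}}{w(s)},\qquad \omega(s)=s\,\varphi'(\theta(s)^p).$$

For $0<a<b$ we have $1\le\theta(b)^p/\theta(a)^p\le b/a$, so (1.2) gives

$$\omega(b)-\omega(a)=(b-a)\varphi'(\theta(b)^p)+a\big[\varphi'(\theta(b)^p)-\varphi'(\theta(a)^p)\big]\le2\alpha(b-a).$$

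Since $\omega$ is odd and continuous, $\omega(s)-2\alpha s$ is nonincreasing on all of $\mathbb R$. Thus $\Omega(s)=\int_0^s\omega$ is even and $\Omega(s)-\alpha s^2$ is concave.

On $[0,\infty)$, the weight $c$ is positive and nonincreasing, and $\omega\ge0$. Hence, for either order of $|s|$ and $|t|$,

$$h(t)-h(s)=\int_{|s|}^{|t|}c\,\omega\ \le\ c(s)\big[\Omega(t)-\Omega(s)\big]\ \le\ c(s)\big[\omega(s)(t-s)+\alpha(t-s)^2\big].$$

Finally, $\theta\ge w/2$ and $w\ge m$ give $\alpha c(s)\le2\alpha p\,w(s)^{p-2}\le\kappa(s)/4$. ∎

## 3. Smoothing quadratic regularization algorithm

### 3.1. The algorithm of Bian and Chen

At iteration $k$, the algorithm holds a point $x^k$, a smoothing parameter $\mu_k$, a regularization weight $\beta_k$, and an output $z^k$. Omitting the index $k$ where convenient, write

$$g=\nabla_x\tilde f(x^k,\mu_k),\qquad m_i=m(x_i^k,\mu_k),\qquad \kappa_i=\kappa(x_i^k,\mu_k),$$

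$$\delta_i=m_i^{1-p/2}\mu_k^{p/2},\qquad \gamma_i=\max\{\beta_k+\kappa_i,\ |g_i|/\delta_i\},\qquad \tau_k=4\alpha p\,\mu_k^p.$$

The second entry of the maximum is the safeguard. The only property of $\delta_i$ that we need is the identity

$$\kappa_i\delta_i^2=2\tau_k.\tag{3.1}$$

> **SQR Algorithm** [2].
>
> **Step 0: Initialization.** Take $x^0=z^0\in\mathbb R^n$, $\mu_0>0$, $\beta_0\ge1$, $\sigma,\sigma_1,\sigma_2\in(0,1)$, and $\eta>1$. Perform Steps 1–3 for $k=0,1,\dots$.
>
> **Step 1: Trial step.** Let $d$ minimize $\sum_i(g_id_i+\frac12\gamma_id_i^2)$, so that $d_i=-g_i/\gamma_i$. Put
> $$r_k=\frac{H(x^k+d)-H(x^k)-\langle\nabla H(x^k),d\rangle}{\frac12\beta_k\|d\|_2^2},$$
> with $r_k=1$ if $d=0$.
>
> **Step 2: Acceptance and weight.** If $r_k>1$, the iteration is *unsuccessful*: set $\beta_{k+1}=\eta\beta_k$, keep $x$, $\mu$, and $z$ unchanged, and skip Step 3. Otherwise it is *successful*: set $x^{k+1}=x^k+d$ and
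> $$\beta_{k+1}=\begin{cases}\max\{\beta_0,\sigma_1\beta_k\}&\text{if }r_k\le\sigma_2,\\ \beta_k&\text{if }\sigma_2<r_k\le1.\end{cases}$$
>
> **Step 3: Smoothing parameter and output.** If $\tilde f(x^k,\mu_k)-\tilde f(x^{k+1},\mu_k)>\tau_k$, keep $\mu$ and $z$ unchanged. Otherwise set $\mu_{k+1}=\sigma\mu_k$ and $z^{k+1}=x^k$.

The signs in $r_k$ are those used in the analysis of [2]; see (3.25) there. We call iteration $k$ a *reduction* if $\mu_{k+1}=\sigma\mu_k$. Every reduction is successful.

Since $\nabla H$ is $L$-Lipschitz, $r_k>1$ forces $\beta_k<L$. The weight increases only in that case, so

$$\beta_0\le\beta_k\le\bar\beta:=\max\{\beta_0,\eta L\}\qquad\text{for all }k.\tag{3.2}$$

### 3.2. Theoretical results

As in [2, Theorem 3.9], we take $\mu_0=1$; other values are covered by Remark 3.5. Put $F_k=\tilde f(x^k,\mu_k)$.

**Lemma 3.1.** *The sequence $\{F_k\}$ is nonincreasing. If iteration $k$ is a reduction, then*

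$$g_i^2\le2\tau_k(\beta_k+\kappa_i)\qquad\text{for all }i.\tag{3.3}$$

*Proof.* An unsuccessful iteration leaves $F_k$ unchanged. At a successful iteration, $r_k\le1$, Lemma 2.1, and $\gamma_i\ge\beta_k+\kappa_i$ give

$$F_{k+1}\le\tilde f(x^{k+1},\mu_k)\le F_k+\sum_i\Big(g_id_i+\frac{\gamma_i}2d_i^2\Big)=F_k-\sum_i\frac{g_i^2}{2\gamma_i}.$$

At a reduction, the last sum is therefore at most $\tau_k$. By (3.1) and $\kappa_i<\gamma_i$,

$$g_i^2\le2\tau_k\gamma_i=\kappa_i\delta_i^2\gamma_i<\delta_i^2\gamma_i^2.$$

Thus $|g_i|/\delta_i<\gamma_i$, which means that $\gamma_i=\beta_k+\kappa_i$. The first inequality of the last display is now (3.3). ∎

Since $f(x^k)\le F_k\le F_0$ and $f$ is level bounded, we can fix $R\ge1$ with $\|x^k\|_\infty\le R$ for all $k$. Set

$$C=2R^2\bar\beta+16\alpha R+3\alpha.$$

This is the constant of [2, Lemma 3.7] for $\mu_0=1$.

**Definition 3.2** (see [2]). Let

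$$G_i(x)=x_i\nabla_iH(x)+p|x_i|^p\varphi'(|x_i|^p),$$

where the last term is $0$ if $x_i=0$. A point $x$ is an *$\epsilon$ scaled stationary point* of (1.1) if $\|G(x)\|_\infty\le\epsilon$, and a *scaled stationary point* if $G(x)=0$.

The map $G$ is continuous, because $\varphi'$ is continuous and bounded on $(0,\infty)$.

**Lemma 3.3.** *If iteration $k$ is a reduction, then $\|G(x^k)\|_\infty\le C\mu_k^{p/2}$.*

*Proof.* Write $s=x_i^k$, $\mu=\mu_k\le1$, and $M=R^2\bar\beta+8\alpha R$. Since $m_i\le R$, inequality (3.3) gives

$$(m_ig_i)^2\le8\alpha p\,\mu^p\,(\beta_km_i^2+8\alpha p\,m_i^p)\le M^2\mu^p.$$

As $|s|\le2m_i$, we obtain $|sg_i|\le2M\mu^{p/2}$. Next,

$$G_i(x^k)-sg_i=p|s|^p\varphi'(|s|^p)-p\,\frac{s^2}{w(s)}\,\theta(s)^{p-1}\varphi'(\theta(s)^p).$$

The two terms on the right coincide if $|s|>\mu$. Otherwise both lie in $[0,\alpha\mu^p]$, since $s^2/w(s)\le|s|\le\theta(s)\le\mu$. Hence $|G_i(x^k)|\le2M\mu^{p/2}+\alpha\mu^p\le C\mu^{p/2}$. ∎

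**Theorem 3.4.** *Under the assumptions of section 1, run the SQR algorithm with $\mu_0=1$. Let $\nu=\log_\eta(1/\sigma_1)$ and*

$$J_s=\frac{C^2\tilde f(x^0,\mu_0)}{4\alpha p\,\sigma^p}-\frac2p\log_\sigma(eC)+1,\qquad J=(1+\nu)J_s+\log_\eta\frac{\bar\beta}{\beta_0}+1.$$

*For every $\epsilon\in(0,1]$, after at most $\lceil J\epsilon^{-2}\rceil$ iterations, of which at most $\lceil J_s\epsilon^{-2}\rceil$ are successful, the output $z^k$ and all later outputs are $\epsilon$ scaled stationary points of (1.1). Every accumulation point of $\{z^k\}$ is a scaled stationary point. If $\{\beta_k\}$ is nondecreasing, in particular if $\beta_0\ge L$, one may take $\nu=0$.*

*Proof.* Let $\hat\mu=(\epsilon/C)^{2/p}<1$. Consider any $K\ge0$ such that no iteration $k<K$ is a reduction with $\mu_k\le\hat\mu$. Then $\mu_k>\sigma\hat\mu$ for all $k\le K$. Let $S$ be the number of successful iterations with $k<K$.

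The reductions among them occur at distinct values $\mu_k=\sigma^j>\hat\mu$ with $j\ge0$, so there are fewer than $\log_\sigma\hat\mu+1$ of them. Every other successful iteration lowers $F_k$ by more than $4\alpha p(\sigma\hat\mu)^p$. Since $\{F_k\}$ is nonnegative and nonincreasing,

$$S<\frac{C^2F_0}{4\alpha p\,\sigma^p}\,\epsilon^{-2}+\frac2p\log_{1/\sigma}\frac C\epsilon+1\le J_s\epsilon^{-2},\tag{3.4}$$

where we used $\ln(C/\epsilon)\le\epsilon^{-2}\ln(eC)$.

An unsuccessful iteration multiplies the weight by $\eta$, and a successful one multiplies it by at least $\eta^{-\nu}$. This also holds with $\nu=0$ if the weight never decreases. By (3.2), $\beta_0\eta^{K-S-\nu S}\le\beta_K\le\bar\beta$, and so

$$K+1\le(1+\nu)S+\log_\eta(\bar\beta/\beta_0)+1\le J\epsilon^{-2}.\tag{3.5}$$

Hence there is a largest such $K$, and for this $K$, iteration $K$ is a reduction with $\mu_K\le\hat\mu$. The iterations $0,\dots,K$ number at most $J\epsilon^{-2}$. Exactly $S+1$ of them are successful, and $S+1\le\lceil J_s\epsilon^{-2}\rceil$ by the strict inequality in (3.4).

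Every $z^k$ with $k>K$ equals $x^l$ for some reduction $l\ge K$. By Lemma 3.3, $\|G(z^k)\|_\infty\le C\hat\mu^{p/2}=\epsilon$. Since $\epsilon$ is arbitrary, $G(z^k)\to0$, and by continuity $G$ vanishes at every accumulation point. ∎

The constant $J_s$ is exactly that of [2, Theorem 3.9]. The constant $J$ stated there is the one above with $\nu=0$.

**Remark 3.5.** For arbitrary $\mu_0>0$, choose also $R\ge\mu_0$ and replace the term $3\alpha$ in $C$ by $3\alpha\mu_0^{p/2}$. Both lemmas then hold with the same proofs. In the count, take $\hat\mu=\min\{\mu_0,(\epsilon/C)^{2/p}\}$ and replace $\log_\sigma\hat\mu$ by $\log_\sigma(\hat\mu/\mu_0)$. This gives the same convergence statement and the order $O(\epsilon^{-2})$.

## 4. Locally Lipschitz optimization

In this section, let $p=1$ and $\mu_0=1$. As in [2, (B.6)], we take $L$ to be a Lipschitz constant of $\nabla H$ in the maximum norm as well. Multiplying the Euclidean constant by $\sqrt n$ always achieves this.

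The SQR$_1$ algorithm of [2] is the SQR algorithm with

$$\delta_i=m_i^{1/2}\mu_k^{3/2},\qquad \tau_k=4\alpha\mu_k^3,$$

and with $z^{k+1}=T_{\mu_k}(x^k)$ at a reduction. Here $T_\mu$ sets to zero the components of absolute value less than $\mu$. Identity (3.1) still holds, so Lemma 3.1 holds with the same proof. Define $\bar\beta$, $R$, and $\nu$ as before.

**Definition 4.1** (see [2]). A point $z$ is an *$\epsilon$ Clarke stationary point* of (1.1) if $\|\xi\|_\infty\le\epsilon$ for some $\xi\in\partial f(z)$, and a *Clarke stationary point* if $0\in\partial f(z)$.

The following estimate is [2, Proposition 4.2]. We include its proof for completeness.

**Proposition 4.2.** *For every $x\in\mathbb R^n$ and $\mu>0$, some $\xi\in\partial f(T_\mu(x))$ satisfies $\|\xi-\nabla_x\tilde f(x,\mu)\|_\infty\le(L+\alpha)\mu$.*

*Proof.* See Appendix A. ∎

**Theorem 4.3.** *Under the assumptions of sections 1 and 4, let $C_1=2\bar\beta R+9\alpha$ and*

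$$J_s'=\frac{C_1^3\tilde f(x^0,\mu_0)}{4\alpha\sigma^3}-\log_\sigma(eC_1)+1,\qquad J'=(1+\nu)J_s'+\log_\eta\frac{\bar\beta}{\beta_0}+1.$$

*For every $\epsilon\in(0,1]$, after at most $\lceil J'\epsilon^{-3}\rceil$ iterations of the SQR$_1$ algorithm, of which at most $\lceil J_s'\epsilon^{-3}\rceil$ are successful, the output $z^k$ and all later outputs are $\epsilon$ Clarke stationary points. Every accumulation point of $\{z^k\}$ is a Clarke stationary point.*

*Proof.* At a reduction, (3.3) and $\kappa_i\le8\alpha/\mu_k$ give

$$g_i^2\le8\alpha\mu_k^3(\bar\beta+8\alpha/\mu_k)\le(\bar\beta+8\alpha)^2\mu_k^2.$$

By Proposition 4.2 and $L\le\bar\beta$, the output $z^{k+1}$ is a $C_1\mu_k$ Clarke stationary point. Repeat the count in Theorem 3.4 with $\hat\mu=\epsilon/C_1$. Inequality (3.4) becomes

$$S<\frac{F_0}{4\alpha(\sigma\hat\mu)^3}+\log_\sigma\hat\mu+1\le J_s'\epsilon^{-3},$$

and (3.5) becomes $K+1\le J'\epsilon^{-3}$. The last assertion follows because the graph of $\partial f$ is closed [7, Proposition 2.1.5]. ∎

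This is [2, Theorem 4.4], with the same correction to the total count.

## 5. An example

The derivation of [2, (3.41)] uses $\beta_K\ge\beta_0\eta^{K-S}$, which can fail once the weight has decreased. The next example shows that the resulting bound, Theorem 3.4 with $\nu=0$, can fail too.

**Example 5.1.** Let $n=1$, $\varphi\equiv0$, $\alpha=1/(8p)$, and

$$H(x)=\big(\max\{|x|-\tfrac12,\,0\}\big)^2+3x+4.$$

Then $H\ge1/4$, $H$ is level bounded, and $L=2$. For an integer $N\ge1$, take

$$x^0=\tfrac32,\qquad \mu_0=\beta_0=1,\qquad \sigma=\sigma_1=\sigma_2=\tfrac12,\qquad \eta=2^{1/N},\qquad \epsilon=1.$$

Suppose that $\mu_k=1$, $\beta_k\le2$, and $x^k\in\{\frac32,\frac12,-\frac12\}$. Then $\kappa_1=\delta_1=1$, $\tau_k=\frac12$, and $H'(x^k)\ge3\ge\beta_k+\kappa_1$. Hence $d=-1$, and we obtain the following values.

| $x^k$ | $H'(x^k)$ | $G(x^k)$ | $H(x^k)-H(x^k-1)$ | $r_k$ |
|---|---|---|---|---|
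| $3/2$ | $5$ | $15/2$ | $4$ | $2/\beta_k$ |
| $1/2$ | $3$ | $3/2$ | $3$ | $0$ |
| $-1/2$ | $3$ | $-3/2$ | $2$ | $2/\beta_k$ |

The algorithm makes $N$ unsuccessful iterations at $3/2$, which raise the weight to $2$. Two successful iterations lead to $-1/2$, and the second resets the weight to $1$. Another $N$ unsuccessful iterations follow. None of these iterations is a reduction. Thus $|G(x^k)|>1$ and $|G(z^k)|>1$ for all $k\le2N+2$.

Here $\bar\beta=2\eta$, so the bound with $\nu=0$ equals $\lceil J_s+N+2\rceil$. The constant $J_s$ is bounded independently of $N$, because $\bar\beta\le4$, $F_0=19/2$, and the inclusion $\{H\le19/2\}\subset[-6,6]$ allows $R=6$. The bound therefore fails for large $N$.

**Remark 5.2.** For each fixed run of the SQR algorithm with $\mu_0=1$, the published bound does hold for all sufficiently small $\epsilon$. Fix $l$ and apply the count in (3.4) only to the iterations $k\ge l$. This gives

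$$\limsup_{\epsilon\to0}\ \epsilon^2S\le\frac{C^2(F_l-\inf_kF_k)}{4\alpha p\,\sigma^p}.$$

Letting $l\to\infty$ yields $S=o(\epsilon^{-2})$, and the first inequality in (3.5) then yields $K=o(\epsilon^{-2})$.

## 6. Conclusions

The quadratic model used by the SQR algorithm bounds the smoothed penalty from above everywhere, and the safeguard is inactive at every reduction of the smoothing parameter. Under the assumptions of [2], these two facts reduce the $O(\epsilon^{-2})$ theorem to one descent inequality and one count. They also give the $O(\epsilon^{-3})$ theorem for the SQR$_1$ algorithm. The constants for successful iterations are those of [2], and the constants for all iterations now account for decreases of the regularization weight.

## Appendix A. Proof of Proposition 4.2

By (A$_\varphi$), $\varphi'$ is $\alpha$-Lipschitz, so it extends continuously to $0$ with $\varphi'(0)\ge0$. The function $\varphi(|s|)-\varphi'(0)|s|$ is continuously differentiable. Thus $f$ is the sum of a continuously differentiable function and the convex function $\varphi'(0)\|x\|_1$. Its generalized gradient is the gradient of the former plus the convex subdifferential of the latter [7, sections 2.2 and 2.3].

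Let $z=T_\mu(x)$. Put $\zeta_i=h'(x_i)$ if $|x_i|\ge\mu$, and $\zeta_i=\varphi'(0)x_i/\mu$ otherwise. Then $\xi=\nabla H(z)+\zeta$ belongs to $\partial f(z)$. For $|x_i|<\mu$,

$$|\zeta_i-h'(x_i)|\le|\varphi'(0)-\varphi'(\theta(x_i))|\le\alpha\mu.$$

Together with $\|\nabla H(z)-\nabla H(x)\|_\infty\le L\mu$, this proves the proposition. ∎
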